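# How Normalized Networks Diverge: From Frozen Features to Sharp Weight Decay Thresholds in Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much weight decay keeps off-policy temporal-difference (TD) learning from diverging in a network with layer normalization. The best known guarantee asks for weight decay above $\gamma^2/4$, where $\gamma$ is the discount factor, while experiments often succeed with none. We find the exact threshold for the continuous-time dynamics with trained features, and it depends on what follows the normalization. First, if a ReLU follows it, the threshold is $\gamma^2/4$. Second, if the normalized features are read out linearly, the threshold drops to

$$\frac{\gamma^4}{16-4\gamma^2}.$$

The drop is caused by feature learning: with frozen features, the same network needs $\gamma^2/4$. For exact normalization, our upper bounds hold for every width, backbone, initialization and data stream, and they cover Q-learning and target networks. Below either threshold, the values grow exponentially on an open set of finite problems, each from an open set of initializations. In particular, normalization alone does not rule out divergence at any positive discount.

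## 1 Introduction

Reinforcement learning agents often learn from their own predictions. TD learning, for instance, moves the value of a state toward a reward plus the predicted value of the next state. On off-policy data, this feedback can send the predictions to infinity (Baird, 1995; Tsitsiklis & Van Roy, 1997). A popular remedy is layer normalization (Ba et al., 2016), but the evidence on what it achieves is mixed. Several works find that it suppresses divergence by itself (Ball et al., 2023; Yue et al., 2023). Yet the stability theorem of Gallici et al. (2025) also requires weight decay above $\gamma^2/4$ on the last layer. They point out that heavy decay biases the values toward zero, and that they could drop it in every experiment except Baird's counterexample.

This leaves open how much weight decay a normalized network needs. The constant $\gamma^2/4$ is the worst case over all fixed features of norm at most one. A network, however, moves its features. As the last layer grows, the features move faster, so they might leave every harmful configuration. To find out whether they do, we study the full nonlinear dynamics along rays to infinity in parameter space.

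We begin with the common design in which a ReLU sits between the normalization and the last layer. Here feature learning does not improve the worst case. Inactive units can hold the feature of each training state at a local maximum of the predicted value. We use this to obtain divergence for every weight decay below $\gamma^2/4$.

We then remove that ReLU, and the answer changes. The layer before the normalization has limited room to grow, because the output is insensitive to its scale. We show that most of the signal that inflates the last layer must also inflate one component of this earlier layer. Only a remainder of order $\gamma^4$ can persist, and we compute it exactly.

| Network | Critical weight decay | Value at $\gamma=0.99$ |
|---|---|---|
| Linear readout, frozen features | $\gamma^2/4$ | $0.245$ |
| ReLU readout, trained features | $\gamma^2/4$ | $0.245$ |
| Linear readout, trained features | $\gamma^4/(16-4\gamma^2)$ | $0.080$ |

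In short, we give matching upper and lower bounds for both designs. The known constant is optimal for the first. For the second, it is too large by the factor $(4-\gamma^2)/\gamma^2$, which always exceeds three.

### 1.1 Related work

For linear function approximation, sufficient ridge regularization stabilizes off-policy learning (Zhang et al., 2021; Lim & Lee, 2024), although it can lead to poor solutions (Manek & Kolter, 2022). For networks, several works analyze TD through the neural tangent kernel (Achiam et al., 2019; Yue et al., 2023; St-Arnaud et al., 2026). Our smaller threshold is invisible to any analysis that freezes the features. Brandfonbrener & Bruna (2020) treat nonlinear TD for homogeneous networks, with on-policy data.

The closest work is Gallici et al. (2025). They consider a smooth $L$-Lipschitz activation after the normalization, with the identity as one example. They prove convergence when the last-layer decay exceeds $(\gamma L/2)^2$, the earlier layer is also regularized, the width is large, and the parameters lie in a compact set. We ask when the parameters stay bounded in the first place. To our knowledge, neither a matching lower bound with trained features nor a distribution-free guarantee below $\gamma^2/4$ was known for these networks.

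## 2 Preliminaries

Fix a discount $\gamma\in(0,1)$. An input $x$ is a state or a state-action pair. We write $\|\cdot\|$ for the Euclidean norm of vectors and the Frobenius norm of matrices.

**Normalized networks.** A backbone maps $x$ to a vector $h=h(x)\in\mathbb R^n$, which may include a constant coordinate. The head has parameters $W\in\mathbb R^{k\times n}$ and $w\in\mathbb R^k$. With $P=I-\mathbf 1\mathbf 1^\top/k$ and $\epsilon\ge0$, it computes

$$z=PWh,\qquad s=\sqrt{\|z\|^2+\epsilon},\qquad \phi=z/s,\qquad V(x)=w^\top\sigma(\phi).\tag{1}$$

As in Gallici et al. (2025), the normalization has no gain or shift and is scaled so that $\|\phi\|\le1$. We call $\sigma(\phi)=\max(\phi,0)$ a *ReLU readout* and $\sigma(\phi)=\phi$ a *linear readout*. In both cases $|V(x)|\le\|w\|$.

**Training.** At each time $t$ there is a distribution over inputs $x$ and targets $y$, with expectation $\mathbb E$. The TD error is $\delta=y-V(x)$. We study the semi-gradient flow

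$$\dot w=\mathbb E[\delta\,\sigma(\phi)]-\eta w,\qquad \dot W=\mathbb E[\delta\,\nabla_WV]-\eta'W,\tag{2}$$

with weight decays $\eta,\eta'\ge0$. Solutions are locally absolutely continuous and have $s>0$ on the data. A different positive learning rate for $W$ amounts to rescaling $W$ and $\epsilon$.

Our upper bounds let the data and the backbone change arbitrarily over time. They assume only that, for some constant $R$,

$$|y|\le R+\gamma M(t),\qquad M(t)=\max_{t'\le t}\|w(t')\|.\tag{3}$$

This covers TD(0) and Q-learning with rewards bounded by $R$. The bounds hold on the whole interval of existence of a solution.

Our lower bounds use the simplest case. A *finite instance* consists of a finite set $\mathcal X\subset\mathbb R^n$, a distribution $\mu$ over transitions $(x,x')\in\mathcal X^2$, and rewards $r$. The backbone is $h(x)=x$ and the target is $y=r(x,x')+\gamma V(x')$.

**Definition 1.** (Robust divergence). A head *diverges robustly* on $(\mathcal X,\mu_0)$ if the following holds for every $\mu$ in a neighborhood of $\mu_0$, all rewards, and all $\epsilon,\eta'\ge0$. There is a nonempty open set of initial parameters from which the flow exists for all time and $\max_x|V(x)|$ grows exponentially.

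The neighborhood contains distributions that sample every transition. The open set has positive probability under any nondegenerate Gaussian initialization.

## 3 How Networks with a ReLU Readout Diverge

### 3.1 A Baseline for Both Readouts

The constant $\gamma^2/4$ comes from the inequality $(y-V)V\le y^2/4$, which also underlies the bound of Gallici et al. (2025). In our setting it gives the following.

**Proposition 1.** (Baseline). *Assume (3) and $\eta>\gamma^2/4$. For either readout,*

$$\|w(t)\|\le\max\Big\{\|w(0)\|,\ \frac{R}{2\sqrt\eta-\gamma}\Big\}.$$

The inequality is tight when training states have value $\gamma\|w\|/2$ and their successors have value $\|w\|$. In that configuration every TD error is positive. Hence one may expect the features to move and reduce the errors.

### 3.2 When ReLU Readouts Provably Diverge

Our first result shows that the features can be stuck arbitrarily close to this configuration. The proof is in Appendix B.2.

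**Theorem 1.** (The baseline is optimal for ReLU). *Let $0\le\eta<\gamma^2/4$. There is a finite $(\mathcal X,\mu_0)$ on which the ReLU readout diverges robustly for every sufficiently large width $k$.*

**Interpretation of the construction.** The last layer spreads its weight evenly over $N$ units. Each training state activates about a $\gamma^2/4$ fraction of them, and so has value about $\gamma\|w\|/2$. As in Baird's example, all training states lead to one successor, which here activates all $N$ units. To gain value relative to $\|w\|$, a training state would have to activate more units, and the gradient does not reveal this. The errors therefore persist and inflate $w$.

## 4 How Networks with a Linear Readout Diverge

With frozen features, a linear readout also needs $\gamma^2/4$. Take two equally likely states with features $(\gamma/2,\pm\sqrt{1-\gamma^2/4})$, a common successor with feature $e_1$, and zero rewards. Then $w(t)=e^{(\gamma^2/4-\eta)t}e_1$ solves the first equation of (2). We now show that training $W$ replaces this threshold by

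$$\eta_\star=\frac{\gamma^4}{16-4\gamma^2}.$$

### 4.1 Feature Learning Lowers the Threshold

We first explain the mechanism. Let $\hat w=w/\|w\|$, and let $u=V/\|w\|$ and $d=\delta/\|w\|$ be the relative value and the relative TD error. When $w$ is large, the leading terms of the flow are

$$\frac{\mathrm d}{\mathrm dt}\|w\|^2=2\|w\|^2\big(\mathbb E[du]-\eta\big),\qquad \frac{\mathrm d}{\mathrm dt}\|W^\top\hat w\|^2\approx2\|w\|^2\,\mathbb E[du(1-u^2)].$$

If $W$ stays bounded, the second expectation must average to zero. The growth rate $\mathbb E[du]$ then agrees on average with $\mathbb E[du^3]$, which is at most of order $\gamma^4$. The best combination of the two equations gives the next lemma, proved in Appendix B.3.

**Lemma 1.** (The readout cannot outgrow the previous layer). *Consider a linear readout, and assume (3) and $\eta>\eta_\star$. There is a constant $C$, depending only on $\gamma,\eta,\eta'$, such that for every $\epsilon\ge0$ and every time $T$,*

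$$M(T)\le C\Big(R+\|w(0)\|+\max_{t\le T}\|PW(t)\|\Big).$$

For exact normalization, $\|W\|$ never increases. A positive $\epsilon$ breaks this property, but any positive decay on $W$ compensates in two natural situations.

**Theorem 2.** (Stability with feature learning). *Consider a linear readout, and assume (3) and $\eta>\eta_\star$. Then $w$, and hence $V$, is bounded uniformly in time in each of the following cases.*

*(a) $\epsilon=0$.*

*(b) $\eta'>0$, and $\epsilon\le\tau s^2$ on the data at all times, where $\tau>0$ depends only on $\gamma,\eta,\eta'$.*

*(c) $\eta'>0$, and on the data $h$ takes values in a fixed finite set. Here $\epsilon$ is arbitrary.*

*In cases (a) and (b), $\|w(t)\|\le C'(R+\|w(0)\|+\|W(0)\|)$, where $C'$ depends only on $\gamma,\eta,\eta'$.*

**Interpretation of conditions.** Cases (a) and (b) allow a backbone of any depth, trained by any method. Case (b) says that $\epsilon$ acts only as a numerical safeguard. Case (c) covers every finite instance, and every frozen encoder on a finite dataset. The proof is in Appendix B.4.

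### 4.2 When Linear Readouts Provably Diverge

Lemma 1 uses only one scalar consequence of the dynamics of $W$. Nevertheless, its threshold is exact.

**Theorem 3.** (The threshold $\eta_\star$ is optimal). *Let $0\le\eta<\eta_\star$. For every width $k\ge3$, there is a finite $(\mathcal X,\mu_0)$ on which the linear readout, with $\epsilon=0$ and zero rewards, has exponentially growing values from some initialization. If $k$ exceeds an absolute constant, it diverges robustly on $(\mathcal X,\mu_0)$.*

The construction, given in Appendix B.5, has two groups of training states, with relative values $\gamma(1\pm\sqrt5)/4$. Their gradients on $W$ cancel, while their gradients on $w$ leave a growth rate of exactly $\eta_\star$.

Call the *critical weight decay* the infimum of those $\eta$ for which the values stay bounded on all finite instances, at all widths and from all initializations. Our results determine it.

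**Corollary 1.** *Suppose $\epsilon=0$ or $\eta'>0$. The critical weight decay is $\gamma^2/4$ for the ReLU readout and $\gamma^4/(16-4\gamma^2)$ for the linear readout.*

## 5 Connections to Other Stabilization Methods

**Target networks** compute $y$ from an earlier copy of the parameters, or from an average of earlier copies. The readout of such a copy has norm at most $M(t)$. Hence (3) holds and our upper bounds apply.

**Multi-step returns** reduce the weight on bootstrapped values. An $m$-step return satisfies (3) with $\gamma^m$ in place of $\gamma$ and a larger $R$. The sufficient weight decay for a linear readout then falls like $\gamma^{4m}$, compared with $\gamma^{2m}$ for the baseline. At $\gamma^m=1/2$, the two differ by a factor of fifteen.

**Replay buffers and exploration** change the training distribution over time. Our upper bounds allow any such change.

## 6 Conclusion

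We have found the exact amount of weight decay that prevents divergence of off-policy TD for two normalized architectures. Feature learning leaves the worst case unchanged under a ReLU readout, and lowers it from order $\gamma^2$ to order $\gamma^4$ under a linear readout.

The results concern boundedness of the continuous-time flow. We do not claim convergence to a fixed point, and we do not treat finite step sizes or equality at the thresholds. The divergent initializations that we construct may have small probability. For $\epsilon>0$ and an arbitrary trained backbone, boundedness is proved under condition (b) of Theorem 2.

## References

- J. Achiam, E. Knight, and P. Abbeel. Towards characterizing divergence in deep Q-learning. arXiv:1903.08894, 2019.
- S. Arora, Z. Li, and K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.
- J. L. Ba, J. R. Kiros, and G. E. Hinton. Layer normalization. arXiv:1607.06450, 2016.
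- L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.
- P. J. Ball, L. Smith, I. Kostrikov, and S. Levine. Efficient online reinforcement learning with offline data. *ICML*, 2023.
- V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization*, 2000.
- D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. *ICLR*, 2020.
- S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- M. Gallici, M. Fellows, B. Ellis, B. Pou, I. Masmitja, J. N. Foerster, and M. Martin. Simplifying deep temporal difference learning. *ICLR*, 2025.
- G. M. Graf. Asymptotic completeness for N-body short-range quantum systems: A new proof. *Communications in Mathematical Physics*, 1990.
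- H. K. Khalil. *Nonlinear Systems*, third edition. Prentice Hall, 2002.
- H.-D. Lim and D. Lee. Regularized Q-learning. *NeurIPS*, 2024.
- G. Manek and J. Z. Kolter. The pitfalls of regularization in off-policy TD learning. *NeurIPS*, 2022.
- W. St-Arnaud, M. Carvalho, and G. Farnadi. Bridging neural tangent kernel analysis and reinforcement learning for deep function approximation. arXiv:2611.03435, 2026.
- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- Y. Yue, R. Lu, B. Kang, S. Song, and G. Huang. Understanding, predicting and better resolving Q-value divergence in offline-RL. *NeurIPS*, 2023.
- S. Zhang, H. Yao, and S. Whiteson. Breaking the deadly triad with a target network. *ICML*, 2021.

## A Theoretical Background

This section rewrites the flow in polar coordinates and reduces robust divergence to a statement about directions. Studying stability through a rescaled flow at infinity goes back at least to Borkar & Meyn (2000). Yue et al. (2023) study divergence along a parameter ray for networks without normalization.

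**Removing the centering.** The component $(I-P)W$ receives no gradient and affects nothing else. We therefore assume $W=PW$ throughout. For a linear readout,

$$\nabla_WV=(I-\phi\phi^\top)Pw\,h^\top/s,\tag{4}$$

and $(I-P)w$ likewise only decays, so $(Pw,W)$ again solves (2). An open set of projected parameters has an open preimage. Thus these reductions preserve robust divergence.

**Polar coordinates.** Consider a finite instance. Write $w=\omega\hat w$ and $W=\varrho\hat W$, where $\hat w$ and $\hat W$ have norm one. The direction $p=(\hat w,\hat W)$ lies in a product of two spheres. Put

$$\nu=\frac{\epsilon}{\varrho^2},\qquad \kappa=\frac{\omega^2}{\varrho^2},\qquad u(x)=\frac{\hat w^\top\sigma(\hat Wx)}{\sqrt{\|\hat Wx\|^2+\nu}},\qquad d=\frac r\omega+\gamma u(x')-u(x).$$

Then $V=\omega u$ and $\delta=\omega d$. With gradients taken on the spheres, (2) becomes

$$\dot{\hat w}=\mathbb E[d\,\nabla_{\hat w}u(x)],\qquad \dot{\hat W}=\kappa\,\mathbb E[d\,\nabla_{\hat W}u(x)],\tag{5}$$

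$$\frac{\dot\omega}{\omega}=\mathbb E[d\,u(x)]-\eta,\qquad \frac{\dot\varrho}{\varrho}=\frac{\epsilon\omega^2}{\varrho^4}B-\eta',\qquad B=\mathbb E\Big[\frac{d\,u(x)}{\|\hat Wx\|^2+\nu}\Big].\tag{6}$$

The *limit system* sets $\mu=\mu_0$, $r=0$ and $\nu=0$. Let $F_w(p)$ and $F_W(p)$ denote the two expectations in (5) for the limit system.

**Definition 2.** (Trap). A nonempty open set $U$ of directions is a *trap* if there is $\zeta>0$ with the following property. A path that starts in $U$ cannot reach the boundary of $U$ while it obeys

$$\dot{\hat w}=F_w+f_1(t),\qquad \dot{\hat W}=\kappa(t)\big(F_W+f_2(t)\big),\qquad \|f_1\|,\|f_2\|\le\zeta,\quad \kappa\ge1/\zeta.$$

**Lemma 2.** *Let $U$ be a trap. Suppose that on its closure $\bar U$ the following hold.*

1. *For all $x\in\mathcal X$, the vector $\hat Wx$ is nonzero. For a ReLU readout, all of its coordinates are nonzero.*
2. *In the limit system, $\mathbb E[d\,u(x)]>\eta$ and $B>0$, and $u(x_*)>0$ for some fixed $x_*\in\mathcal X$.*

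*Then the head diverges robustly on $(\mathcal X,\mu_0)$.*

We prove Lemma 2 in Appendix B.6.

## B Proofs

### B.1 Proof of Proposition 1

Fix $T$ and write $M=M(T)$. On $[0,T]$,

$$\frac12\frac{\mathrm d}{\mathrm dt}\|w\|^2=\mathbb E[(y-V)V]-\eta\|w\|^2\le\frac{(R+\gamma M)^2}{4}-\eta\|w\|^2.$$

Hence $M\le\max\{\|w(0)\|,(R+\gamma M)/(2\sqrt\eta)\}$. Since $2\sqrt\eta>\gamma$, the claim follows by rearranging. ∎

### B.2 Proof of Theorem 1

**Overview of proof.** We find a direction $p_0$ near which the limit system agrees, to first order, with gradient descent on a regression loss. We show that $p_0$ is a nondegenerate minimum of that loss and build a trap around it.

**Setup and preparation.** Choose integers $2\le m\le N-2$ with

$$\sqrt{m/N}\,\big(\gamma-\sqrt{m/N}\big)>\eta.$$

This is possible because $\eta<\gamma^2/4$. The training states are the indicator vectors $\mathbf 1_S\in\mathbb R^N$ of the $m$-element sets $S\subset[N]$. Under $\mu_0$, the set $S$ is uniform and the successor is $x_*=\mathbf 1_{[N]}$. For $k>N$, identify $\mathbb R^N$ with the first $N$ coordinates of $\mathbb R^k$. Define $p_0$ by

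$$\hat w_0=\mathbf 1_{[N]}/\sqrt N,\qquad \hat W_0\ \propto\ P\begin{pmatrix}I_N\\0\end{pmatrix},$$

with a positive constant of proportionality. Let $D$ denote the distance from $p$ to $p_0$.

Let $S$ be a training set or $[N]$. The vector $P\mathbf 1_S$ is positive on $S$ and negative elsewhere, so near $p_0$ the active units on input $\mathbf 1_S$ are exactly $S$. Let $\hat w_S$ be $\hat w$ with the coordinates outside $S$ set to zero, and put

$$g_S=\|P\hat w_S\|,\qquad n_S=P\hat w_S/g_S,\qquad \phi_S=\hat W\mathbf 1_S/\|\hat W\mathbf 1_S\|.$$

Since $P\phi_S=\phi_S$, the limit system has

$$u(\mathbf 1_S)=g_S\,n_S^\top\phi_S=g_S\Big(1-\tfrac12\|\phi_S-n_S\|^2\Big).\tag{7}$$

At $p_0$ we have $\phi_S=n_S$. The training states and the successor have relative values

$$u_0=\sqrt{\frac mN\Big(1-\frac mk\Big)},\qquad u_*=\sqrt{1-\frac Nk}.$$

Put $d_0=\gamma u_*-u_0$. For large $k$ we have $d_0u_0>\eta\ge0$. So conditions 1 and 2 of Lemma 2 hold near $p_0$.

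The function $g_{[N]}^2=\sum_{j\le N}\hat w_j^2-(\sum_{j\le N}\hat w_j)^2/k$ has zero spherical gradient at $\hat w_0$. By (7), $u(x_*)=u_*+O(D^2)$. Therefore

$$(F_w,F_W)=-\nabla\ell+O(D^2),\qquad \ell(p)=\tfrac12\,\mathbb E\big(\gamma u_*-u(\mathbf 1_S)\big)^2.\tag{8}$$

**The loss has a nondegenerate minimum.** By (7),

$$\ell(p)=\tilde\ell(\hat w)+\tfrac12d_0u_0\,\mathbb E\|\phi_S-n_S\|^2+O(D^3),\qquad \tilde\ell=\tfrac12\mathbb E(\gamma u_*-g_S)^2.\tag{9}$$

We first treat $\tilde\ell$. Write $\hat w=(\sqrt{1-\|\chi\|^2}\,a,\ \chi)$, with $a$ a unit vector in $\mathbb R^N$ and $\chi\in\mathbb R^{k-N}$. Then $\tilde\ell=\ell_k(a)+\frac12d_0u_0\|\chi\|^2+O(D^3)$, where

$$\ell_k(a)=\frac12\,\mathbb E\bigg(\gamma\sqrt{1-\frac Nk}-\sqrt{\sum_{j\in S}a_j^2-\frac1k\Big(\sum_{j\in S}a_j\Big)^2}\bigg)^2.$$

By permutation symmetry, $a_0=\mathbf 1_{[N]}/\sqrt N$ is a critical point of $\ell_k$. As $k\to\infty$, the function $\ell_k$ converges in $C^2$ near $a_0$ to $\frac12\mathbb E\big(\gamma-\sqrt{\sum_{j\in S}a_j^2}\big)^2$.

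Use the numbers $a_j^2$ as coordinates on the simplex. The function $v\mapsto\frac12(\gamma-\sqrt v)^2$ has positive second derivative, and the training vectors $\mathbf 1_S$ span $\mathbb R^N$. So the limit has a positive definite Hessian at $a_0$. Hence, for all large $k$, the point $\hat w_0$ is a nondegenerate minimum of $\tilde\ell$. Fix such a $k$.

By (9), $p_0$ is a critical point of $\ell$ with positive semidefinite Hessian $H$. Consider a tangent vector in the kernel of $H$. Its $\hat w$ component must vanish. Its $\hat W$ component $W'$ must then leave every training feature $\phi_S$ unchanged to first order, so

$$W'\mathbf 1_S=c_S\hat W_0\mathbf 1_S\qquad\text{for some scalars }c_S.$$

Take two training sets $A\cup\{i\}$ and $A\cup\{j\}$ with $i\ne j$. Since $2\le m\le N-2$, there is another $(m-1)$-element set $A'\ne A$ avoiding $i$ and $j$. Apply $W'$ to the relation

$$\mathbf 1_{A\cup\{i\}}-\mathbf 1_{A\cup\{j\}}=\mathbf 1_{A'\cup\{i\}}-\mathbf 1_{A'\cup\{j\}},$$

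cancel the injective map $\hat W_0$, and read off a coordinate in $A\setminus A'$. This gives $c_{A\cup\{i\}}=c_{A\cup\{j\}}$. Such swaps connect all training sets, so all $c_S$ agree and $W'$ is a multiple of $\hat W_0$. As $W'$ is tangent to the sphere, $W'=0$. Thus $H$ is positive definite.

**Construction of the trap.** The two layers move at different speeds, so we use a standard two-time-scale change of variables (Khalil, 2002). Let $\alpha$ and $\beta$ be the orthogonal projections of $\hat w$ and $\hat W$ onto the tangent spaces at $p_0$. Split $H$ into the corresponding blocks, and put

$$\tilde\beta=\beta+H_{22}^{-1}H_{21}\alpha,\qquad \tilde H=H_{11}-H_{12}H_{22}^{-1}H_{21}.$$

Both $\tilde H$ and $H_{22}$ are positive definite. By (8), a path as in Definition 2 satisfies

$$\dot\alpha=-\tilde H\alpha-H_{12}\tilde\beta+O(D^2+\zeta),\qquad \dot{\tilde\beta}=\kappa\big(-H_{22}\tilde\beta+O(D^2+\zeta)\big).$$

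The second equation uses $\dot\alpha=O(1)$ and $1/\kappa\le\zeta$.

For small $\iota>0$, take $U=\{\|\alpha\|<\iota^2,\ \|\tilde\beta\|<\iota^3\}$ and $\zeta=\iota^4$. Let $c_0>0$ be a lower bound on the eigenvalues of $\tilde H$ and $H_{22}$. On the two parts of the boundary we have

$$\|\alpha\|=\iota^2:\quad\langle\alpha,\dot\alpha\rangle\le-c_0\iota^4+O(\iota^5)<0,$$

$$\|\tilde\beta\|=\iota^3:\quad\langle\tilde\beta,\dot{\tilde\beta}\rangle\le\kappa\big(-c_0\iota^6+O(\iota^7)\big)<0.$$

So $U$ is a trap, and Lemma 2 completes the proof. ∎

### B.3 Proof of Lemma 1

**A scalar inequality.** Let $c=4/(4-\gamma^2)\le4/3$ and

$$G(u)=u-cu(1-u^2)=cu\big(u^2-\gamma^2/4\big).$$

We have $|G(u)|\le1$ for $|u|\le1$, and $\eta_\star=c\gamma^4/16$. Expanding the square verifies the identity

$$(\gamma-u)\,G(u)=\eta_\star-c\Big(u^2-\frac{\gamma u}{2}-\frac{\gamma^2}{4}\Big)^2.\tag{10}$$

Since $G$ is odd, $(b-u)G(u)\le\eta_\star$ for both $b=\gamma$ and $b=-\gamma$. By linearity this holds for all $|b|\le\gamma$. Consequently, for $|u|\le1$ and all real $b$,

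$$(b-u)\,G(u)\le\eta_\star+\max\{|b|-\gamma,0\}.\tag{11}$$

**A Lyapunov function.** Replace $w$ by $Pw$. This changes its norm by at most $\|w(0)\|$, so (3) holds with $R'=R+\|w(0)\|$. It suffices to bound the new $M=M(T)$. Put $S=\max_{t\le T}\|W(t)\|$.

Whenever $\omega=\|w\|>0$, write $\hat w=w/\omega$, $u=\hat w^\top\phi$ and $b=y/\omega$. Define

$$Q=\|W^\top\hat w\|^2,\qquad L=\omega^2-cQ.$$

Differences of squared layer norms are familiar from the balancing laws of Du et al. (2018). Here we subtract only the component of $W$ seen by the readout. From (2) and (4), using $\hat w^\top Wh/s=u$,

$$\frac{\mathrm d}{\mathrm dt}\omega^2=2\omega^2\big(\mathbb E[(b-u)u]-\eta\big),$$

$$\dot Q=2\omega^2\,\mathbb E[(b-u)u(1-u^2)]-2\eta'Q+2\,\dot{\hat w}^\top WW^\top\hat w.$$

If $|b|\le2$ on the data, then $\|\dot{\hat w}\|\le\mathbb E|b-u|\le3$, and so

$$\dot L\le2\omega^2\big(\mathbb E[(b-u)G(u)]-\eta\big)+(3\eta'+8)S^2.\tag{12}$$

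**Bounding the maximum.** Let $\Delta=\eta-\eta_\star$ and $\theta=\min\{\Delta,1\}/8$. We claim that

$$M\le\max\Big\{\frac{R'}\theta,\ 2\|w(0)\|,\ S\sqrt{\frac{3\eta'+8}{\theta}}\Big\},\tag{13}$$

which proves the lemma.

Suppose (13) fails. Choose $t_1\le T$ with $\omega(t_1)=M$. Since $\omega(0)<M/2$, there is a last time $t_0<t_1$ with $\omega(t_0)=(1-\theta)M$. On $[t_0,t_1]$ we have $\omega\ge(1-\theta)M$, so $\omega^2\ge M^2/2$ and

$$|b|\le\frac{\theta+\gamma}{1-\theta}\le\gamma+\frac{16}{7}\theta\le\min\Big\{\gamma+\frac\Delta2,\ 2\Big\}.$$

By (11) and (12), $\dot L\le-\Delta M^2/2+\theta M^2<0$ almost everywhere on this interval. On the other hand, $cS^2<\theta M^2$, so

$$L(t_1)\ge M^2-cS^2>(1-\theta)M^2\ge(1-\theta)^2M^2\ge L(t_0).$$

This contradiction proves (13). ∎

### B.4 Proof of Theorem 2

Fix $T$, and let $M=M(T)$ and $S=\max_{t\le T}\|W(t)\|$. On $[0,T]$ we have $|\delta|\le R+2M$. By (4),

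$$\langle W,\nabla_WV\rangle=V(1-\|\phi\|^2)=V\epsilon/s^2.\tag{14}$$

**Case (a).** Here (14) vanishes, which is the usual conservation law of scale-invariant layers (Arora et al., 2019). Thus $S\le\|W(0)\|$, and Lemma 1 applies.

**Reduction for the other cases.** Let $C$ be the constant of Lemma 1 and set $\tau=\eta'/(8C^2)$. It suffices to find $S_0$, independent of $T$, with

$$S^2\le S_0^2+\frac{\tau}{\eta'}(R+2M)M.\tag{15}$$

Indeed, $(R+2M)M\le2(R+M)^2$, so (15) gives $S\le S_0+(R+M)/(2C)$. Lemma 1 then yields $M\le R+2C(R+\|w(0)\|+S_0)$.

**Case (b).** By (14),

$$\frac{\mathrm d}{\mathrm dt}\|W\|^2\le2\tau(R+2M)M-2\eta'\|W\|^2.$$

This gives (15) with $S_0=\|W(0)\|$.

**Case (c).** Inputs with small $\|Wh\|$ can now increase $\|W\|$. We modify the squared norm so that it ignores these inputs. The device, a maximum over a family of subspaces, is adapted from Graf's (1990) construction in scattering theory.

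Let $\mathcal H$ be the finite set of values of $h$. We may assume it contains a nonzero vector, since otherwise $W$ receives no gradient. Let $\mathcal F$ be the family of subspaces spanned by subsets of $\mathcal H$, including $\{0\}$. Write $\Pi_E$ for the orthogonal projection onto $E$, and put

$$h_{\max}=\max_{h\in\mathcal H}\|h\|,\qquad h_{\min}=\min\big\{\|(I-\Pi_E)h\|:\ E\in\mathcal F,\ h\in\mathcal H\setminus E\big\}>0.$$

Choose $0=a_0<a_1<\dots<a_n$ recursively so that

$$h_{\min}\sqrt{a_{j+1}-a_j}-h_{\max}\sqrt{a_j}\ \ge\ \big(\sqrt\epsilon+h_{\max}\sqrt{a_j}\big)/\tau.\tag{16}$$

Define

$$\Psi(W)=\max_{E\in\mathcal F}\Big\{\|W(I-\Pi_E)\|^2+a_{\dim E}\Big\}.$$

Then $\|W\|^2\le\Psi(W)\le\|W\|^2+a_n$.

Let $E$ attain the maximum, and let $j=\dim E$. We claim that for all $h\in\mathcal H$,

$$\big|\langle W(I-\Pi_E),\nabla_WV\rangle\big|\le\tau\|w\|.\tag{17}$$

For $h\in E$, the left side is zero by (4). Let $h\notin E$. Comparing $E$ with $\{0\}$ gives $\|W\Pi_E\|^2\le a_j$. Comparing $E$ with $E+\mathbb Rh$ gives $\|We\|^2\ge a_{j+1}-a_j$, where $e$ is the unit vector along $(I-\Pi_E)h$. Hence $s\ge\|Wh\|$ is at least the left side of (16). Using (4), (14) and $\sqrt\epsilon\le s$,

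$$\big|\langle W(I-\Pi_E),\nabla_WV\rangle\big|\le\|w\|\Big(\frac{\epsilon}{s^2}+\frac{\|W\Pi_Eh\|}{s}\Big)\le\|w\|\,\frac{\sqrt\epsilon+h_{\max}\sqrt{a_j}}{s}\le\tau\|w\|.$$

This proves (17).

The function $\Psi(W(t))$ is a maximum of finitely many locally absolutely continuous functions. At almost every time, its derivative equals that of any maximizing term. So (17) gives

$$\dot\Psi\le2\tau(R+2M)M-2\eta'(\Psi-a_n).$$

This yields (15) with $S_0^2=\|W(0)\|^2+2a_n$. ∎

### B.5 Proof of Theorem 3

**Setup and preparation.** Let $q=k-2\ge1$. By Appendix A we may work in $\mathbf 1^\perp$, which we identify with $\mathbb R^{q+1}$. Inputs also lie in $\mathbb R^{q+1}$.

Let $\xi\in\mathbb R^q$ be uniform on the unit vectors $\pm e_i$ and $(\pm e_i\pm e_l)/\sqrt2$ with $i<l$. Its odd moments vanish and $\mathbb E\xi\xi^\top=I/q$. Moreover, $\mathbb E(\xi^\top A\xi)^2>0$ for every nonzero symmetric matrix $A$.

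The square in (10) vanishes at

$$u_1=\gamma\,\frac{1+\sqrt5}{4},\qquad u_2=\gamma\,\frac{1-\sqrt5}{4}.$$

Put $v_j=\sqrt{1-u_j^2}$, $d_j=\gamma-u_j$ and $g_j=d_ju_jv_j^2$. Since $g_1>0>g_2$, there are probabilities $\pi_1,\pi_2$ with $\pi_1g_1+\pi_2g_2=0$.

Under $\mu_0$, draw $j$ with probability $\pi_j$ and draw $\xi$ independently. The state is $x=(u_j,v_j\xi)$ and its successor is $x_*=e_1$. We drop the index $j$ inside expectations. By (10) and $\mathbb Eg=0$,

$$\mathbb E[du]=\mathbb E[d\,G(u)]+c\,\mathbb Eg=\eta_\star,\qquad \mathbb E[du^3]=\mathbb E[du]-\mathbb Eg=\eta_\star.\tag{18}$$

**An exact divergent solution.** Let $\epsilon=0$ and $r=0$. If $W$ is a positive multiple of $I$ and $\hat w=e_1$, then $\phi(x)=x$. The moment conditions give

$$\mathbb E[d\,x]=\eta_\star e_1,\qquad \mathbb E\big[d\,(e_1-ux)x^\top\big]=(\mathbb Eg)\operatorname{diag}(1,-I/q)=0.$$

By (4), the pair $w(t)=e^{(\eta_\star-\eta)t}e_1$, $W(t)=e^{-\eta't}I$ solves (2). This proves the first claim.

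**Local coordinates.** Consider the limit system and the loss $\ell(p)=\frac12\mathbb E(\gamma-u(x))^2$. Both are invariant under $(\hat w,\hat W)\mapsto(O\hat w,O\hat W)$ for orthogonal $O$. Let $Z$ be the orbit of $(e_1,I/\sqrt{q+1})$, and let $\ell_0$ be the value of $\ell$ on $Z$.

Given $p$ near $Z$, rotate $\hat w$ to $e_1$. Then use the polar decomposition to make the lower right block of $\hat W$ symmetric and positive definite. This brings $p$ to the form

$$\hat w=e_1,\qquad \hat W\ \propto\ \begin{pmatrix}1&\beta^\top\\ \alpha&I+A\end{pmatrix},\qquad A=A^\top,$$

with $D=\|(\alpha,\beta,A)\|$ small. In these coordinates $u(x_*)=(1+\|\alpha\|^2)^{-1/2}$, so

$$F_W=-\nabla_{\hat W}\ell+O(D^2).\tag{19}$$

**Expansion of the loss.** Split $\hat Wx=(z_1,z_\perp)$. For fixed $j$, the value $u(x)$ is a function of $\rho=\log|z_1|-\log\|z_\perp\|$, with derivative $u(1-u^2)$. At $D=0$, the first and second derivatives of $\frac12(\gamma-u)^2$ with respect to $\rho$ are therefore

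$$-g_j\qquad\text{and}\qquad J_j=u_j^2v_j^4-g_j(1-3u_j^2).$$

Put $\lambda_j=u_j/v_j$, and define

$$b=\beta^\top\xi/\lambda_j,\qquad \chi=A\xi+\lambda_j\alpha,\qquad f=\xi^\top\chi.$$

The change in $\rho$ is

$$\log(1+b)-\tfrac12\log\big(1+2f+\|\chi\|^2\big)=b-f-\tfrac12b^2+f^2-\tfrac12\|\chi\|^2+O(D^3).$$

The linear term of $\ell$ vanishes because $\mathbb E\xi=0$ and $\mathbb Eg=0$. Hence

$$2(\ell-\ell_0)=\mathbb E\Big[J(b-f)^2+g\big(b^2-2f^2+\|\chi\|^2\big)\Big]+O(D^3).$$

Terms that mix $A$ with $(\alpha,\beta)$ are odd in $\xi$ and vanish. Using $\mathbb Eg=0$ again, together with $\mathbb E[g\lambda^2]=\mathbb E[du^3]=\eta_\star$, the quadratic form equals

$$(\mathbb EJ)\,\mathbb E(\xi^\top A\xi)^2+\frac1q\Big(c_1\|\beta\|^2-2(\mathbb EJ)\,\alpha^\top\beta+c_2\|\alpha\|^2\Big)+\eta_\star\|\alpha\|^2,\tag{20}$$

where

$$c_1=\mathbb E[(J+g)/\lambda^2]=\mathbb E[v^6]-3\,\mathbb E[gu^2],\qquad c_2=\mathbb E[(J-2g)\lambda^2].$$

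**The form is positive definite.** Direct calculation gives

$$d_1u_1=\gamma^2\frac{\sqrt5-1}{8},\qquad |d_2u_2|=\gamma^2\frac{\sqrt5+1}{8},\qquad u_1^2-u_2^2=\gamma^2\frac{\sqrt5}{4},$$

as well as $v_1^2>0.34$ and $v_2^2>0.9$. Thus $\pi_1/\pi_2=|g_2|/g_1<8$, so $\pi_2>1/9$. Also

$$\mathbb E[gu^2]=\pi_2|g_2|(u_1^2-u_2^2)>0.$$

It follows that $\mathbb EJ=\mathbb E[u^2v^4]+3\mathbb E[gu^2]>0$, and that

$$c_1\ge\pi_2v_2^2\Big(v_2^4-3|d_2u_2|(u_1^2-u_2^2)\Big)\ge\tfrac19\cdot0.9\cdot(0.81-0.68)>0.01.$$

So (20) is positive definite as soon as $c_1(c_2+q\eta_\star)>(\mathbb EJ)^2$. We have $\mathbb EJ=O(\gamma^2)$ and $c_2=O(\gamma^4)$ with absolute constants, while $\eta_\star\ge\gamma^4/16$. The condition therefore holds for all $q$ above an absolute constant. Fix such a $q$.

**Construction of the trap.** Near $Z$, the difference $\ell-\ell_0$ is now comparable to $D^2$, and $\|\nabla_{\hat W}\ell\|$ is at least a constant times $D$. For small $\iota>0$, let $U$ be the set of directions near $Z$ with $\ell<\ell_0+\iota^2$, and let $\zeta=\iota^3$.

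On the boundary of $U$, the quantity $D$ is comparable to $\iota$. By (19), a path as in Definition 2 satisfies, at such a point,

$$\dot\ell\le O(1)-\kappa\,\|\nabla_{\hat W}\ell\|\Big(\|\nabla_{\hat W}\ell\|-O(\iota^2)\Big)\le O(1)-\frac{c_0}{\iota}<0$$

for a constant $c_0>0$. So $U$ is a trap.

On $Z$, every state has $\|\hat Wx\|^2=1/(q+1)$. By (18), $\mathbb E[du]=\eta_\star>\eta$ and $B=(q+1)\eta_\star>0$ there, and $u(x_*)=1$. Thus conditions 1 and 2 of Lemma 2 hold on $\bar U$ for small $\iota$, which completes the proof. ∎

### B.6 Proof of Lemma 2

By condition 1, the expectations in (5) and (6) are continuous in $(p,\nu,r/\omega,\mu)$ for $p\in\bar U$. Since $\bar U$ is compact, there are positive constants $\lambda,B_1,B_2,\nu_0$ and a neighborhood of $\mu_0$ with the following property. If $\mu$ lies in the neighborhood, $p\in\bar U$, $\nu\le\nu_0$ and $\max|r|/\omega\le\nu_0$, then the expectations in (5) are within $\zeta$ of $F_w$ and $F_W$, and

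$$\dot\omega/\omega\ge\lambda,\qquad B_1\le B\le B_2,\qquad u(x_*)\ge\lambda.$$

Fix such a $\mu$, and fix $r$, $\epsilon$ and $\eta'$. For a large $\omega_0\ge\max|r|/\nu_0$, consider

$$\mathcal T=\{\,p\in U,\quad \omega>\omega_0,\quad \kappa>1/\zeta,\quad \nu<\nu_0\,\}.$$

This set is open. It is nonempty, as we see by taking $\varrho$ large and then $\omega$ much larger. Suppose a solution starts in $\mathcal T$ and reaches its boundary for the first time. We rule out each possibility.

- The direction $p$ cannot reach the boundary of $U$, because $U$ is a trap.
- The norm $\omega$ is increasing, so it cannot reach $\omega_0$.
- The equality $\nu=\nu_0$ is possible only if $\epsilon>0$. Then (6) gives $\dot\varrho/\varrho\ge\nu_0^2\omega_0^2B_1/\epsilon-\eta'$, which is positive for large $\omega_0$. So $\nu$ is strictly decreasing there and cannot reach $\nu_0$ from below.
- If $\kappa=1/\zeta$, then (6) gives $\dot\varrho/\varrho\le\epsilon B_2/(\zeta^2\omega_0^2)$, which is less than $\lambda$ for large $\omega_0$. So $\kappa$ is strictly increasing there and cannot reach $1/\zeta$ from above.

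Within $\mathcal T$, the rate $\dot\omega/\omega$ is bounded, $\dot\varrho/\varrho\ge-\eta'$, and $\varrho\le\sqrt\zeta\,\omega$. On any finite time interval, the parameters therefore stay bounded and $\varrho$ stays away from zero. Hence the solution exists for all time and remains in $\mathcal T$. Finally,

$$V(x_*)=\omega(t)\,u(x_*)\ge\lambda\,\omega_0\,e^{\lambda t}.\qquad∎$$
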